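# EXACT ERROR EXPONENTS FOR SPARSE SAMPLE GOODNESS OF FIT TO A WELL-CONDITIONED QUANTUM STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the quantum goodness of fit problem, also called state certification. Given $n$ copies of an $m$-dimensional state and arbitrary joint measurements, one must decide whether the state equals a known state $\pi$ or is at trace distance at least $\varepsilon$ from it. We assume that $\varepsilon$ is fixed, that $\pi$ has bounded condition number, and that $m=o(n)$ and $n=o(m^2)$. Earlier work gives the order of the number of copies needed for constant error probability.

For $\varepsilon$ below an explicit threshold, we determine the entire region of generalized error exponents of false alarm and missed detection. The normalization is $n^2/m^2$ and the boundary is a parabola. The null enters through one number $N(\pi)$, given by a convex program in its eigenvalues. In this regime, error probability $\alpha$ takes exactly $(1+o(1))N(\pi)\sqrt{\log(1/\alpha)}/\varepsilon^2$ copies. When $\pi$ is maximally mixed, or is a fixed full-rank state tensored with a maximally mixed state, we obtain the region for every $\varepsilon\in(0,1)$. The optimal test is a weighted coincidence-based test that discards a few copies.

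*Index Terms*— quantum state certification, goodness of fit, high-dimensional model, large deviations, optimal test

## 1. INTRODUCTION

Checking that a device prepares a prescribed quantum state is a goodness of fit problem. Samples are typically sparse: a state has about $m^2$ parameters, and $m$ is exponential in the number of qubits. For the classical sparse sample problem with a uniform null, Huang and Meyn [1, 2] found the optimal generalized error exponents and showed that the coincidence-based test of [3] attains them.

In this paper we answer the same question for quantum states, and we allow a non-uniform null. The result identifies an optimal test and the exact dependence of its performance on the null.

The classical proof uses generating functions of symbol counts. For a non-uniform quantum null, the relevant coincidence observables do not commute with each other or with the alternative state. We replace generating functions by an operator estimate for the effect of adding one copy. The same estimate gives both achievability and hardness.

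### 1.1. Problem statement

A state is a positive semidefinite $m\times m$ matrix of trace one. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. The observation is $\rho^{\otimes n}$. Under $H0$, $\rho=\pi=\mathrm{diag}(\pi_1,\dots,\pi_m)$. Under $H1$, $\rho$ is an unknown element of
$$\mathcal S_m=\{\rho: d(\rho,\pi)\ge\varepsilon\},\qquad d(\rho,\pi)=\tfrac12\|\rho-\pi\|_1 .$$
A test is a sequence of operators $0\le\phi_n\le I$ on $(\mathbb C^m)^{\otimes n}$, with error probabilities
$$P_F=\operatorname{tr}(\pi^{\otimes n}\phi_n),\qquad P_M=\sup_{\rho\in\mathcal S_m}\operatorname{tr}(\rho^{\otimes n}(I-\phi_n)).$$

**Assumption 1.** The distance $\varepsilon\in(0,1)$ is fixed, $m=o(n)$, $n=o(m^2)$, and $\pi_{\max}/\pi_{\min}\le K$ for a constant $K$.

This is assumed throughout. Nothing is assumed about the spectrum of the alternative. Put
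$$r=n^2/m^2\to\infty,\qquad \gamma=n/m^2\to0 .$$
The generalized error exponents are
$$J_F=-\limsup r^{-1}\log P_F,\qquad J_M=-\limsup r^{-1}\log P_M .$$

### 1.2. Previous results

Let
$$\kappa(\varepsilon)=\begin{cases}4\varepsilon^2,&\varepsilon<1/2,\\ \varepsilon/(1-\varepsilon),&\varepsilon\ge1/2.\end{cases}\tag{1}$$

**Theorem 1.1** (Classical uniform null [1, 2]). *For $m$ symbols with $\sqrt m=o(n)$, $n=o(m)$ and normalization $n^2/m$, the optimal exponents are, for $0<\tau<\kappa(\varepsilon)$,*
$$J_F=\tfrac12[(1+\tau)\log(1+\tau)-\tau],\qquad J_M=\tfrac12\Big[(1+\tau)\log\frac{1+\tau}{1+\kappa(\varepsilon)}+\kappa(\varepsilon)-\tau\Big].$$

For non-uniform classical nulls, the order of the sample size is governed by the $2/3$-quasinorm [4]. Sharp classical results in other regimes appear in [5, 6].

The following is known in the quantum case.

**Theorem 1.2** (Constant error probability [7, 8, 9]). *For every $\pi$, $O(m/\varepsilon^2)$ copies suffice. For small $\varepsilon$ this order is necessary when $\pi=I/m$. For general $\pi$ and small $\varepsilon$, the number of copies is $(\operatorname{tr}\sqrt\pi)^2/\varepsilon^2$, up to polylogarithmic factors and the removal of small eigenvalues.*

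Repeating these tests gives $-\log P_F$ and $-\log P_M$ of order $n/m=o(r)$. The bounds also do not distinguish between two well-conditioned nulls.

## 2. MAIN RESULTS

Define
$$N(\pi)^2=\min\Big\{\sum_{i,j=1}^m\frac{4\pi_i\pi_j}{(y_i+y_j)^2}\;:\;y_i>0,\ \sum_iy_i=1\Big\}.\tag{2}$$
The objective is strictly convex and diverges at the boundary. With $y$ the unique minimizer, let
$$\varepsilon_0(\pi)=\min_{i,j}\frac{\sqrt{\pi_i\pi_j}}{y_i+y_j}.$$
For $\pi=I/m$ we have $N=m$ and $\varepsilon_0=1/2$. We show below that $N\ge m/K$ and $\varepsilon_0\ge K^{-5/3}/4$ in general.

**Theorem 2.1** (Exact region). *Suppose that Assumption 1 holds, $N(\pi)/m\to\nu$, and $\varepsilon<\liminf\varepsilon_0(\pi)$. Put $\kappa=4\varepsilon^2/\nu$. For every $\tau\in(0,\kappa)$:*

*(i) There is a test with $J_F\ge\tau^2/4$ and $J_M\ge(\kappa-\tau)^2/4$.*

*(ii) Every test with $J_F\ge\tau^2/4$ has $J_M\le(\kappa-\tau)^2/4$.*

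Thus the achievable pairs of positive exponents are those with $\sqrt{J_F}+\sqrt{J_M}\le\kappa/2$. Suppose $\alpha\to0$ and $\log(1/\alpha)=o(m^2)$. Taking $\tau=\kappa/2$ shows that, under the hypotheses of the theorem on $\pi$ and $\varepsilon$, the least number of copies giving $P_F,P_M\le\alpha$ is
$$(1+o(1))\,N(\pi)\sqrt{\log(1/\alpha)}\,/\varepsilon^2 .$$

Choosing $y_i\propto\sqrt{\pi_i}$ in (2) gives $N(\pi)\le(\operatorname{tr}\sqrt\pi)^2\le m$. The first inequality can be strict by a constant factor. For example, let $\pi$ be flat on two halves of the space, with masses $p$ and $1-p$. Then
$$N^2/m^2=2p(1-p)+\tfrac14\big(p^{2/3}+(1-p)^{2/3}\big)^3 .$$
For $p=0.9$ we get $N\approx0.747m$ and $\varepsilon_0\approx0.27$, whereas $(\operatorname{tr}\sqrt\pi)^2=0.8m$.

Our second result removes the restriction on $\varepsilon$ for a quantum version of the subdivided nulls of [6]. Fix a positive probability vector $p=(p_1,\dots,p_q)$. On $\mathbb C^q\otimes\mathbb C^l$, let $\pi^{[l]}=\mathrm{diag}(p)\otimes I/l$, and let $E_a$ project onto the $a$-th copy of $\mathbb C^l$. For any $l\ge1$, call a state $\rho$ on this space *admissible* if $\operatorname{tr}(E_a\rho)=p_a$ for all $a$ and $d(\rho,\pi^{[l]})\ge\varepsilon$. Put
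$$x_{ab}(\rho)=ql\,\|E_a(\rho-\pi^{[l]})E_b\|_2^2 .$$

**Theorem 2.2** (Every distance). *Suppose that Assumption 1 holds with $m=ql$ and $\pi=\pi^{[l]}$. For every $\varepsilon\in(0,1)$, statements (i) and (ii) hold with*
$$\kappa=\inf_{\rho\ \mathrm{admissible}}\Big(\sum_{a,b}\frac{x_{ab}(\rho)^2}{p_ap_b}\Big)^{1/2}.\tag{3}$$
*For $\pi=I/m$, this equals $\kappa(\varepsilon)$ in (1).*

For the maximally mixed null, the constant is therefore the classical one, while the Poisson trade-off of Theorem 1.1 becomes Gaussian.

**The test.** Partition the coordinates into $q$ blocks, with projectors $E_a$ and masses $p_a=\operatorname{tr}(E_a\pi)$. Choose symmetric weights $w_{ab}\ge0$. Let $S$ be the swap of two copies. Subscripts $0,1,i,j$ on an operator indicate the copies on which it acts. Define
$$h=\frac1m\,S\sum_{a,b}w_{ab}E_a\otimes E_b,\qquad T_k=\sum_{1\le i<j\le k}h_{ij},\qquad \Omega(Z)=\sum_{a,b}w_{ab}E_aZE_b,$$
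$$\ell(\rho)=m\operatorname{tr}(\rho\,\Omega(\pi)),\qquad M=\lceil m\gamma^{3/8}\rceil,\qquad\delta=\gamma^{7/20}.$$
The test with threshold $t$ has three steps. It accepts $H0$ if no step rejects.

1. Measure $\lceil n\sqrt\gamma\rceil$ extra copies in the eigenbasis of $\pi$. Estimate each $\operatorname{tr}(E_a\rho)$ and $\ell(\rho)$ by sample means. Reject if an estimate differs from its null value by more than $\gamma^{1/8}$.
2. Examine $n$ copies in turn, keeping some in a store. Label the new copy $0$ and the stored copies $1,\dots,k$. Measure $X=\sum_{j=1}^kS_{0j}$. Store the new copy if the outcome $c$ satisfies $|c|<M$, and discard it otherwise. Reject if the total number $s$ of discards exceeds $n\delta^2$.
3. Measure $T=T_{n-s}$ on the stored copies. Reject if $T\ge r(\ell(\pi)+t)/2$.

The $o(n)$ extra copies do not affect the exponents.

For Theorem 2.1, the weights are a rounding of $2/(m(y_i+y_j))$. With $\pi$ in place of $y$, the statistic is essentially the Bures $\chi^2$ observable of [8]. With constant weights it is the observable of [7].

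Step 2 plays the role of the bounded and Huber statistics in [2, 5], and it cannot be omitted. To see this, let $j=\lceil Ln/\sqrt m\rceil$ with $L$ a large constant. Under $H0$, the first $j$ copies all equal the first basis vector with probability $\pi_1^j$. In that case, if the weights lie between two positive constants, the mean of $T_n$ is at least twice the threshold, while $\|T_n\|=O(mr)$. Without discards we would thus have $-\log P_F=O(n\log m/\sqrt m)$. This is $o(r)$ once $m^{3/2}\log m=o(n)$.

## 3. PROOF

The idea is that Step 2 confines the stored copies to a subspace on which a new copy changes $T$ by $O(M/m)$ in operator norm. On that subspace, exponential moments of $T$ are determined, up to a factor $e^{o(r)}$, by a calculation on two copies. Achievability then follows from the Chernoff bound.

For hardness we restrict attention to the event that $T$ is small, in the spirit of the expurgation in [1]. On this event we bound a second moment of a mixture of alternatives. The unrestricted second moment is the quantum Ingster–Suslina method of [9]. Block-unitary mixtures and off-diagonal perturbations were used in [10].

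Constants $C,C_1,c_0,\dots$ may depend on $K$, $q$, the bounds on the weights, and other fixed parameters. They do not depend on $n$, and all $o(\cdot)$ terms are uniform over the states considered. Write $\mu=M/m$. We often use
$$\mu=o(\delta),\qquad\delta^3=o(\gamma),\qquad\gamma=o(\delta),\qquad n/M^2\sim\gamma^{1/4}.\tag{4}$$

### 3.1. Proofs of the theorems

For Hermitian $Z$ and a state $\rho$, put
$$W(Z)=m\operatorname{tr}(Z\Omega(Z)),\qquad V(\rho)=\sum_{a,b}w_{ab}^2\operatorname{tr}(E_a\rho)\operatorname{tr}(E_b\rho).$$
Given $\rho$, let $\Delta=\rho-\pi$. Let $\Delta''$ minimize $\frac12W(\Delta-Z)+\frac\delta\gamma\|Z\|_1$ over Hermitian $Z$, and put $\Delta'=\Delta-\Delta''$. Comparison with $Z=\Delta$ gives $\|\Delta''\|_1\le2$. The first-order condition says that $m\Omega(\Delta')$ is $\delta/\gamma$ times a subgradient of the trace norm at $\Delta''$. Hence
$$m\|\Omega(\Delta')\|\le\frac\delta\gamma,\qquad D(\rho):=m\operatorname{tr}(\Delta\,\Omega(\Delta'))=W(\Delta')+\frac\delta\gamma\|\Delta''\|_1 .\tag{5}$$

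**Proposition 3.1** (Achievability). *Suppose that $q$ is bounded, the weights lie between two positive constants, and $V(\pi)\le\bar V+o(1)$. Suppose that $D(\rho)\ge\bar D-o(1)$ uniformly over those $\rho\in\mathcal S_m$ with $\max_a|\operatorname{tr}(E_a\rho)-p_a|\le2\gamma^{1/8}$. Then for $0<t<\bar D$ the test satisfies*
$$J_F\ge \frac{t^2}{4\bar V},\qquad J_M\ge\frac{(\bar D-t)^2}{4\bar V}.$$

**Proposition 3.2** (Hardness). *Suppose that $q$ is fixed, every block has size $m_a=\Theta(m)$, and $\pi$ is scalar on each block. Let $\rho=\pi+\Delta$ have all eigenvalues $\Theta(1/m)$, with $\operatorname{tr}(E_a\Delta)=0$ for all $a$. Put $x_{ab}=m\|E_a\Delta E_b\|_2^2$, and suppose that $\sum x_{ab}^2/(p_ap_b)\to\kappa^2>0$. Consider testing $\pi$ against the states $U\rho U^*$ with $U$ a block-diagonal unitary. Every test with $J_F,J_M>0$ satisfies $\sqrt{J_F}+\sqrt{J_M}\le\kappa/2$.*

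*Proof of Theorem 2.1.* The Lagrange condition for (2) says that the symmetric matrix
$$\Gamma_{ij}=\frac{8\pi_i\pi_j}{N^2(y_i+y_j)^3}$$
has equal row sums. Since $\sum\Gamma_{ij}(y_i+y_j)=2$, these sums equal one. In particular $y_i^3\le8\pi_i/N^2$. Jensen's inequality gives $N\ge m^2\pi_{\min}\ge m/K$. Therefore $y_i\le2K^{5/3}\pi_{\min}$, which proves the stated bound on $\varepsilon_0$.

*Part (i).* Fix $\eta>0$ and round each $y_i$ up to a multiple $y_i'$ of $\eta/m$. Take the level sets of $y'$ as blocks, with weights $2/(m(y_i'+y_j'))$. The number of blocks is bounded, the weights lie between two positive constants, and $V(\pi)\le N^2/m^2$.

For Hermitian $Z$, choose a Hermitian unitary $O$ with $\|Z\|_1=\operatorname{tr}(OZ)$. By Cauchy–Schwarz,
$$\|Z\|_1^2\le W(Z)\sum_{i,j}|O_{ij}|^2\,\frac{y_i'+y_j'}2\le(1+\eta)W(Z).$$
For $\rho\in\mathcal S_m$ we have $\|\Delta'\|_1^2\ge4\varepsilon^2-4\|\Delta''\|_1$. So (5) gives $D(\rho)\ge4\varepsilon^2/(1+\eta)$ for large $n$. Apply Proposition 3.1 with $\bar V=\nu^2$ and $t=\tau\nu/(1+\eta)$. Letting $\eta\to0$ sufficiently slowly with $n$ proves (i).

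*Part (ii).* We may pass to subsequences, since this can only increase the exponents. Choose $\varepsilon'>\varepsilon$ and $\eta>0$ with $(1+\eta)^2\varepsilon'<\liminf\varepsilon_0$. Round each $m\pi_i$ down to an integer power of $1+\eta$, and let the level sets be the blocks. Along a subsequence their relative sizes converge. Delete the blocks whose relative size tends to zero. Let $\pi^\circ\le\pi$ be the rounded matrix on the remaining $(1-o(1))m$ coordinates. Then $z=\operatorname{tr}\pi^\circ\ge(1+\eta)^{-1}-o(1)$.

Put $\xi_{ij}=\varepsilon'(y_i+y_j)$. For remaining blocks $a,b$, define
$$\bar\Gamma_{ab}=\sum_{i\in a,j\in b}\Gamma_{ij},\qquad\bar\xi_{ab}=\bar\Gamma_{ab}^{-1}\sum_{i\in a,j\in b}\Gamma_{ij}\xi_{ij}.$$
Since $\sum_b\bar\Gamma_{ab}\le m_a$, we can choose disjoint pairs of coordinates with $\lfloor\bar\Gamma_{ab}\rfloor$ pairs joining blocks $a\ne b$ and $\lfloor\bar\Gamma_{aa}/2\rfloor$ pairs inside block $a$. For each chosen pair $i\in a$, $j\in b$, set $\Delta_{ij}=\Delta_{ji}=\bar\xi_{ab}$. All other entries of $\Delta$ are zero.

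Because $\xi_{ij}=O(1/m)$, we have $\|\Delta\|_1=2\varepsilon'-o(1)$. Also $|\Delta_{ij}|\le(\pi_i^\circ\pi_j^\circ)^{1/2}/(1+\eta)$, so the eigenvalues of $\pi^\circ+\Delta$ are $\Theta(1/m)$.

The channel $\sigma\mapsto z\sigma+(\pi-\pi^\circ)\operatorname{tr}\sigma$ maps $\pi^\circ/z$ to $\pi$. It maps $(\pi^\circ+U\Delta U^*)/z$ into $\mathcal S_m$. A test for our problem therefore gives a test for the problem of Proposition 3.2, with errors no larger.

By Jensen's inequality, $\|E_a\Delta E_b\|_2^2\le\sum_{i\in a,j\in b}\Gamma_{ij}\xi_{ij}^2$. By Cauchy–Schwarz, the squared constant of that problem is at most
$$(1+\eta)^4(1+o(1))\,m^2\sum_{i,j}\frac{(\Gamma_{ij}\xi_{ij}^2)^2}{\pi_i\pi_j}=(1+\eta)^4\,\frac{16\varepsilon'^4}{\nu^2}+o(1).$$
It is bounded away from zero, since $m\|\Delta\|_2^2\ge\|\Delta\|_1^2$. Apply Proposition 3.2 along a further subsequence, and let $\eta\downarrow0$ and $\varepsilon'\downarrow\varepsilon$. □

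*Proof of Theorem 2.2.* Given states $\rho_1,\rho_2$ with parameters $l_1,l_2$, form $(l_1\rho_1\oplus l_2\rho_2)/(l_1+l_2)$. Its matrix $x$, its block masses and its distance to the null are the corresponding weighted averages. By repeating summands, any rational weights can be used. Hence the closure $\mathcal X$ of $\{x(\rho):\rho\text{ admissible}\}$ is convex.

Fix an admissible state $\rho_{\rm far}$ at distance strictly greater than $\varepsilon$. For example, tensor $\mathrm{diag}(p)$ with a pure state of large dimension. Note that $4\varepsilon^2\le\kappa<\infty$.

*Part (ii).* Take an admissible state that nearly attains (3). Form a direct sum with a small fraction of $\rho_{\rm far}$, and then mix in a much smaller amount of the null. The result is positive definite, has distance greater than $\varepsilon$, and has nearly the same $x$. Repeat it to fill dimension $m$, padding the bounded remainder with the null. Proposition 3.2 now applies.

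*Part (i).* Let $x^*\in\mathcal X$ attain (3), and put $w_{ab}=x^*_{ab}/(p_ap_b)+\eta$. Then $V(\pi)\le(\kappa+\eta)^2$. By convexity,
$$\sum_{a,b} w_{ab}x_{ab}\ge\kappa^2\qquad(x\in\mathcal X).\tag{6}$$
We claim that Proposition 3.1 applies with $\bar D=\kappa^2$. Taking $t=\tau\kappa$ and letting $\eta\to0$ slowly then proves (i).

It suffices to consider a sequence of alternatives with block masses $p_a+o(1)$ and $D(\rho)=O(1)$. By (5), $\|\Delta''\|_1=O(\gamma/\delta)$ and $m\|\pi+\Delta'\|_2^2=O(1)$. The function $\psi(u)=\operatorname{tr}(\pi+\Delta'-uI/m)_+$ therefore has bounded integral over $(0,\infty)$. So there is $u\in[1,\sqrt{\delta/\gamma}]$ with $u\psi(u)=o(1)$.

Let $\tilde\rho=\min(\rho,u/m)$, defined through the eigenvalues, and let $Z=\tilde\rho-\pi$. We have $\|\rho-\tilde\rho\|_1\le\psi(u)+\|\Delta''\|_1$. Thus $u\|Z-\Delta'\|_1=o(1)$, and $\|Z\|=O(u/m)$. It follows that
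$$D(\rho)\ge W(\Delta')\ge W(Z)+2m\operatorname{tr}((\Delta'-Z)\Omega(Z))=W(Z)-o(1).$$
In particular $m\|\tilde\rho\|_2^2=O(1)$.

Conjugating $\tilde\rho$ by a block-scalar matrix $I+o(1)$ restores the block masses $p_a$. A direct sum with an $o(1)$ fraction of $\rho_{\rm far}$ then restores distance at least $\varepsilon$. These operations change $x$ by $o(1)$. So (6) gives $W(Z)\ge\kappa^2-o(1)$, proving the claim.

Finally let $q=1$. If a fraction $v$ of the eigenvalues of an admissible state exceed $1/l$, then $v\le1-\varepsilon$. Cauchy–Schwarz gives $x_{11}\ge\varepsilon^2/(v(1-v))$, with equality for a two-level spectrum. The infimum over $v$ is (1). □

### 3.2. Achievability

We use standard facts on Schur–Weyl duality and Jucys–Murphy elements [11, 12]. The space $(\mathbb C^m)^{\otimes k}$ is a direct sum of components $\mathsf V_\lambda\otimes\mathsf{Sp}_\lambda$, indexed by Young diagrams $\lambda$ with $k$ boxes and at most $m$ rows. The projector $\Pi_\lambda$ onto a component is a central element of the permutation algebra. Operators commuting with all permutations act only on $\mathsf V_\lambda$.

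The content $c(\square)$ of a box is its column index minus its row index. With $f_\lambda=\dim\mathsf{Sp}_\lambda$,
$$d_\lambda:=\dim\mathsf V_\lambda=\frac{f_\lambda}{k!}\prod_{\square\in\lambda}(m+c(\square)).$$
The operator $X$ commutes with permutations of copies $1,\dots,k$. On the range of $\Pi_\lambda\otimes I$, its spectral projectors are $\Pi_{\lambda+\square}(\Pi_\lambda\otimes I)$, with eigenvalues $c(\square)$. Writing $\operatorname{tr}_0$ for the partial trace over copy $0$, Schur's lemma gives
$$\operatorname{tr}_0[\Pi_{\lambda+\square}(\Pi_\lambda\otimes I)]=(d_{\lambda+\square}/d_\lambda)\,\Pi_\lambda .\tag{7}$$

Say that $\lambda$ *fits* if it has at most $M$ rows and at most $M$ columns. Let $\Pi_{[k]}$ be the sum of $\Pi_\lambda$ over fitting diagrams with $k$ boxes, and let $\mathcal H_k$ be the range of $\Pi_{[k]}\otimes I$. Then $\Pi_{[k+1]}\le\Pi_{[k]}\otimes I$, and $\|X\|\le M$ on $\mathcal H_k$. In Step 2, given the past outcomes, the stored copies always lie in a single fitting component.

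Every weight of $\mathsf V_\lambda$ has nonnegative entries that sum to $k$ and are at most $\lambda_1$. Hence, for Hermitian $B$,
$$\Big\|\Pi_{[k]}\sum_{j=1}^kB_j\Big\|\le\sqrt{kM}\,\|B\|_2.\tag{8}$$

Fix a real $\theta$. For a matrix $A$ with $\|A\|,\|A^{-1}\|\le C$, put
$$P=A^*A,\qquad L_k(A)=A^{\otimes k}e^{\theta T_k},\qquad G_k(A)=L_k(A)^*L_k(A).$$
For Hermitian $Q$, and with $g=A_1h_{01}A_1^{-1}$, define the Hermitian one-copy operator
$$b(A,Q)=\operatorname{tr}_0\Big[Q_0\Big(\theta(g^*P_0+P_0g)+\tfrac{\theta^2}2(g^{*2}P_0+2g^*P_0g+P_0g^2)\Big)\Big].\tag{9}$$
Its part linear in $\theta$ is $\frac\theta mA\,\Omega(QP)A^{-1}$ plus the adjoint. Its quadratic part has norm $O(\|Q\|_1/m^2)$.

Suppose $A$ changes by $\zeta$ in operator norm. Then the linear part changes by $O(\zeta\|Q\|_2/m)$ in Frobenius norm and by $O(\zeta\|Q\|/m)$ in operator norm. The quadratic part changes by $O(\zeta\|Q\|_1/m^2)$ in operator norm.

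**Lemma 3.3** (Adding one copy). *Let $k\le n$. On $\mathcal H_k$ we have $L_{k+1}(A)=A_0R\,(L_k(A)\otimes I)$, where $\|R-I\|=O(\mu)$. For Hermitian $Q$, on the range of $\Pi_{[k]}$ and in operator norm,*
$$\operatorname{tr}_0(Q_0R^*P_0R)=\operatorname{tr}(PQ)+\sum_{j=1}^kb(A,Q)_j+O\big(\mu^3\|Q\|_1+\mu^{3/2}\sqrt{\gamma m}\,\|Q\|_2\big).$$

**Lemma 3.4.** *Under $H0$, $\mathsf P\{s>n\delta^2\}\le\exp(-c_0n\gamma^{3/4})$ for large $n$.*

The lemmas are proved in Section 3.4.

*Proof of Proposition 3.1.* We first show that, uniformly over all states $\rho$,
$$\log\mathsf E_\rho[e^{2\theta T};\,s\le n\delta^2]\le r\big[\theta(2\ell(\rho)-\ell(\pi)+D(\rho))+\theta^2V(\rho)+o(\chi)\big],\tag{10}$$
where $\chi=1+D(\rho)$.

Put $Q=\pi+\Delta'$, so that $\rho=Q+\Delta''$. Let
$$B=b(I,Q)=\frac{2\theta}m\Omega(Q)+\frac{2\theta^2}{m^2}\sum_{a,b}w_{ab}^2\operatorname{tr}(E_bQ)\,E_a .$$
By (5) and the lower bound on the weights,
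$$\|Q\|_1\le3,\quad m\|Q\|_2^2\le C\chi,\quad\|\Delta''\|_1\le\frac{\gamma\chi}\delta,\quad\|B\|\le\frac{C\delta}n,\quad\|B\|_2^2\le\frac{C\chi}{m^3}.\tag{11}$$

For $0\le u\le n$ let $A^{(u)}=e^{(n-u)B/2}=I+O(\delta)$. Let $\omega_{u,k}$ be the unnormalized state of the store on the event that it holds $k$ of the first $u$ copies. Define
$$\Phi_u=\sum_ke^{-C_1\delta(u-k)}\operatorname{tr}\big(\omega_{u,k}\,G_k(A^{(u)})\big).$$
Then $\Phi_0=1$ and $\Phi_n=\mathsf E_\rho\,e^{2\theta T-C_1\delta s}$.

Consider step $u+1$ and put $A=A^{(u+1)}$. By Lemma 3.3, $A_0R=I+O(\delta)$. For a suitable $C_1$ this gives
$$e^{-C_1\delta}G_k(A)\otimes I\le G_{k+1}(A)\quad\text{on }\mathcal H_k.$$
Use this inequality on the outcomes that lead to a discard. The spectral projectors of $X$ preserve $\mathcal H_k$ and commute with $G_{k+1}(A)$. Summing over all outcomes therefore gives
$$\Phi_{u+1}\le\sum_ke^{-C_1\delta(u-k)}\operatorname{tr}\big(\omega_{u,k}\,L_k(A)^*\operatorname{tr}_0(\rho_0R^*P_0R)\,L_k(A)\big).\tag{12}$$

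We approximate the partial trace by $\operatorname{tr}(P\rho)+\sum_jB_j$. There are three errors:

- The remainder in Lemma 3.3 for $Q$ is $O(\delta^3+\sqrt{\delta^3\gamma\chi})$.
- Replacing $R$ by $I$ in the term for $\Delta''$ costs $O(\mu\|\Delta''\|_1)$.
- Replacing $b(A,Q)$ by $B$ costs $O(\delta\sqrt{nM}\|Q\|_2/m+\delta\gamma)$ by (8). This is $O(\sqrt{\delta^3\gamma\chi}+\delta\gamma)$.

Each is $o(\gamma\chi)$ by (4) and (11). Since $1+x\le e^x$, on the range of $\Pi_{[k]}$ we get
$$\operatorname{tr}_0(\rho_0R^*P_0R)\le\exp\{\operatorname{tr}(P\rho)-1+o(\gamma\chi)\}\,(e^B)^{\otimes k}.$$
Substitute this in (12), use $e^{B/2}A=A^{(u)}$, and iterate. This yields
$$\log\Phi_n\le\sum_{u=1}^n\big(\operatorname{tr}(\rho e^{(n-u)B})-1\big)+o(r\chi)\le\binom n2\operatorname{tr}(\rho B)+n^3\operatorname{tr}(\rho B^2)+o(r\chi).$$
By (11),
$$n^3\operatorname{tr}(\rho B^2)\le n^3\big(\|Q\|_2\|B\|_2\|B\|+\|\Delta''\|_1\|B\|^2\big)=O(\delta r\chi).$$
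By (5),
$$\tfrac12m^2\operatorname{tr}(\rho B)=\theta(2\ell(\rho)-\ell(\pi)+D(\rho))+\theta^2V(\rho)+O(\|\Delta''\|_1).$$
On the event in (10) we have $\delta s\le n\delta^3=o(r)$. This proves (10).

Under $H0$, Steps 1 and 2 reject with probability at most $\exp(-c_1n\gamma^{3/4})$, by Hoeffding's inequality and Lemma 3.4. This is negligible, since $r=n\gamma$. As $D(\pi)=0$, Markov's inequality and (10) with $\theta=t/(2\bar V)$ give the bound on $J_F$.

Under $H1$, suppose first that $\ell(\rho)$ or a block mass differs from its null value by more than $2\gamma^{1/8}$. Then Step 1 rejects except with the same negligible probability. Otherwise $\ell(\rho)=\ell(\pi)+o(1)$, $V(\rho)\le\bar V+o(1)$ and $D(\rho)\ge\bar D-o(1)$. For $\theta<0$, (10) bounds the probability of acceptance by
$$\exp\{r[\theta(D(\rho)-t)+\theta^2\bar V+o(\chi)]\}\le\exp\{r[\theta(\bar D-t)+\theta^2\bar V+o(1)]\}.$$
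Take $\theta=-(\bar D-t)/(2\bar V)$. □

### 3.3. Hardness

When $Q$ has no large eigenvalues, the calculation can be made two-sided.

**Lemma 3.5.** *Suppose that $q$ and the weights are bounded above, $\|A\|,\|A^{-1}\|\le C$, and $Q$ is a state with $\|Q\|\le C/m$. Put $\bar c=\operatorname{tr}(PQ)$ and*
$$\beta=2\theta\operatorname{Re}\operatorname{tr}\big(h(PQ)^{\otimes2}\big)+\theta^2\operatorname{Re}\operatorname{tr}\big(h^2(PQ)^{\otimes2}\big)+\theta^2\operatorname{tr}\big(P^{\otimes2}hQ^{\otimes2}h\big).$$
*Then, uniformly in $A$ and $Q$,*
$$\log\operatorname{tr}\big(Q^{\otimes n}\Pi_{[n]}G_n(A)\big)=n\log\bar c+\frac{n^2\beta}{2\bar c^{\,2}}+o(r).$$

In the setting of Proposition 3.2, take $w_{ab}=x_{ab}/(p_ap_b)$ and write $\ell=\ell(\pi)$. Then $W(\Delta)=V(\pi)=V(\rho)\to\kappa^2$. Let $U$ be Haar distributed on the block-diagonal unitaries.

**Lemma 3.6.** *In this setting, with $P=\pi^{-1/2}\rho\,\pi^{-1/2}$ and $Q=U\rho U^*$,*
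$$\log\mathsf E_U\Big[\bar c^{\,n}\exp\Big(\frac{n^2\beta}{2\bar c^{\,2}}\Big)\Big]\le r\big[\tfrac12\kappa^2+\theta(\ell+2\kappa^2)+\theta^2\kappa^2+o(1)\big].$$

*Proof of Proposition 3.2.* Fix $t\in(0,1)$ and define
$$\Sigma=\pi^{\otimes n},\qquad\bar\rho=\mathsf E_U(U\rho U^*)^{\otimes n},\qquad F=\Pi_{[n]}\,\mathbb I\{T_n\le r(\ell+t\kappa^2)/2\}.$$
The operators $\bar\rho$, $T_n$ and $F$ commute with every $U^{\otimes n}$. Taking $U=\pi^{iu}$ for real $u$ shows that they commute with $\Sigma$.

Put $\omega=\bar\rho^{1/2}F\bar\rho^{1/2}\le\bar\rho$. Splitting $\operatorname{tr}\omega$ with $I-\phi_n$ and $\phi_n$, and using Cauchy–Schwarz on the second term, gives
$$\operatorname{tr}\omega\le P_M+\big(P_F\operatorname{tr}(\Sigma^{-1}\omega^2)\big)^{1/2}.\tag{13}$$

Lemma 3.5 with $A=I$ and $Q=\rho$ gives, for every real $\theta$,
$$r^{-1}\log\operatorname{tr}\big(\rho^{\otimes n}\Pi_{[n]}e^{\theta(2T_n-r\ell)}\big)\to\kappa^2(\theta+\theta^2).$$
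The limit is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem [13, Theorem 2.3.6] therefore gives the large deviation lower bound for $2T_n/r-\ell$, with rate function $(x-\kappa^2)^2/(4\kappa^2)$. Hence
$$\operatorname{tr}\omega=\operatorname{tr}(\rho^{\otimes n}F)\ge\exp\{-r\kappa^2(1-t)^2/4-o(r)\}.\tag{14}$$

Now take $\theta=-(1-t/2)<0$, so that
$$F\le e^{-\theta r(\ell+t\kappa^2)/2}\,\Pi_{[n]}e^{\theta T_n}.$$
With $\hat\rho=\Sigma^{-1/2}\bar\rho\ge0$, we have $\operatorname{tr}(\Sigma^{-1}\omega^2)=\|\hat\rho^{1/2}F\hat\rho^{1/2}\|_2^2$, which is increasing in $F\ge0$. Substitute the bound on $F$, and remove one of the two Haar averages by invariance. With $P,Q$ as in Lemma 3.6, we obtain
$$\operatorname{tr}(\Sigma^{-1}\omega^2)\le e^{-\theta r(\ell+t\kappa^2)}\,\mathsf E_U\operatorname{tr}\big(Q^{\otimes n}\Pi_{[n]}G_n(P^{1/2})\big).$$
By Lemmas 3.5 and 3.6, the right side is at most $\exp\{r\kappa^2[\frac12-(1-t/2)^2]+o(r)\}$. Together with (14), this gives
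$$\operatorname{tr}(\Sigma^{-1}\omega^2)\le(\operatorname{tr}\omega)^2\exp\{r\kappa^2t^2/4+o(r)\}.$$

If $J_F>\kappa^2t^2/4$, then (13) gives $P_M\ge(1-o(1))\operatorname{tr}\omega$. Hence $J_M\le\kappa^2(1-t)^2/4$. Since $t\in(0,1)$ is arbitrary, the proposition follows. □

### 3.4. Proofs of the lemmas

*Proof of Lemma 3.3.* Let $\Omega_0$ denote $\Omega$ applied to copy $0$. Then $T_{k+1}-T_k=\Omega_0(X)/m$. Since $T_{k+1}$ commutes with all permutations, it commutes with $X$. Therefore $[T_k,X]=[X,\Omega_0(X)/m]$. On $\mathcal H_k$ define
$$X(u)=A^{\otimes k}e^{uT_k}Xe^{-uT_k}(A^{-1})^{\otimes k},\qquad Y(u)=\Omega_0(X(u))/m,$$
$$R(u)=A^{\otimes k}e^{uT_{k+1}}e^{-uT_k}(A^{-1})^{\otimes k}.$$
Conjugation on copies $1,\dots,k$ commutes with $\Omega_0$, so
$$X'(u)=[X(u),Y(u)],\qquad R'(u)=R(u)Y(u).$$

Since $X$ commutes with $A^{\otimes(k+1)}$, we have $X(0)=A_0^{-1}XA_0$, which has norm $O(M)$. The bound $\|X'(u)\|\le C\|X(u)\|^2/m$ and $M=o(m)$ give $\|X(u)\|=O(M)$ for $|u|\le|\theta|$. Hence the $j$-th derivative of $R(u)$ is $O(\mu^j)$ for $j\le3$. The first claim holds with $R=R(\theta)$, and
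$$R=I+\theta Y(0)+\tfrac{\theta^2}2\big(Y(0)^2+\Omega_0([X(0),Y(0)])/m\big)+O(\mu^3).$$

Thus, up to $O(\mu^3)$, $R^*P_0R$ is a polynomial of degree two in $X$. Its coefficients act on copy $0$ and do not depend on $k$. The remainder contributes $O(\mu^3\|Q\|_1)$ to the partial trace.

Expand $X=\sum_jS_{0j}$. The linear terms, together with the quadratic terms having equal indices, reproduce for each $j$ the case $k=1$. In that case $R=e^{\theta g}$, so these terms give $\sum_jb(A,Q)_j$.

What remains is a bounded number of expressions $m^{-2}\mathcal O(Z)$, where
$$\mathcal O(Z)=\sum_{j\ne j'}\operatorname{tr}_0(Z_0S_{0j}B_0S_{0j'})=\sum_jB_j\Big(\sum_{j'\ne j}S_{jj'}\Big)Z_j$$
for matrices $B,Z$ with $\|B\|\le C$ and $\|Z\|_2\le C\|Q\|_2$. We bound $\mathcal O(Z)$ on the range of $\Pi_{[k]}$ in two ways.

First, this range lies in the subspace where the copies other than $j$ have a fitting diagram. That subspace is preserved by $Z_j$, and the inner sum has norm at most $M$ on it. So $\|\mathcal O(Z)\|\le CnM\|Z\|$.

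Second, $\mathcal O(Z)=\operatorname{tr}_0(Z_0XB_0X)-\operatorname{tr}(Z)\sum_jB_j$. Since $n\le M^2$, this gives $\|\mathcal O(Z)\|\le CM^2\|Z\|_1$.

Split the singular values of $Z$ at $v=\sqrt{M/n}\,\|Z\|_2$. The small part has operator norm at most $v$, and the large part has trace norm at most $\|Z\|_2^2/v$. Therefore $\|\mathcal O(Z)\|\le CM^{3/2}n^{1/2}\|Z\|_2$. Dividing by $m^2$ completes the proof. □

*Proof of Lemma 3.4.* For a diagram $\lambda$ with $k$ boxes, Kerov's transition measure gives mass $f_{\lambda+\square}/((k+1)f_\lambda)$ to the content of each addable box. Its moments $a_j$ satisfy [14]
$$\sum_{j\ge0}a_jz^j=\prod_{\square\in\lambda}\Big(1-\frac{z^2}{(1-c(\square)z)^2}\Big)^{-1}.$$
With $v_j=\sum_{\square\in\lambda}c(\square)^j$, expansion gives
$$a_2=k,\qquad a_4=3v_2+\binom{k+1}2,\qquad a_6=5v_4+(3k+5)v_2+2v_1^2+\binom{k+2}3 .$$
By Cauchy–Schwarz, $a_6\le C(v_4+n^3)$.

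Suppose the store has diagram $\lambda$. By (7), the conditional probability of outcome $c(\square)$ is at most $\|\pi\|d_{\lambda+\square}/d_\lambda$. This is at most $2K$ times its mass under the transition measure.

We use the following Chernoff bound. If $n$ adapted variables lie in $[0,L]$ and have conditional means at most $v$, their sum exceeds $3nv$ with probability at most $e^{-nv/L}$. Apply it to the $2j$-th powers of the outcomes, for $j=1,2,3$ in turn, with $L=M^{2j}$ and $v=C_jn^j$, where $C_j\ge1$ is large enough. For $j=2,3$, stop the process when the preceding sum exceeds its bound. The moment formulas justify the choice of $v$ until that time.

Outside an event of probability $3\exp\{-n(n/M^2)^3\}$, the sixth powers therefore sum to $O(n^4)$. Each discard contributes $M^6$ to this sum. Hence $s=O(n\gamma^{3/4})=o(n\delta^2)$. □

*Proof of Lemma 3.5.* Define
$$Z_k(A)=\operatorname{tr}\big(Q^{\otimes k}\Pi_{[k]}G_k(A)\big),\qquad\tilde Z_{k+1}(A)=\operatorname{tr}\big(Q^{\otimes(k+1)}(\Pi_{[k]}\otimes I)G_{k+1}(A)\big).$$
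Here $\|b(A,Q)\|=O(m^{-2})$, and the remainder in Lemma 3.3 is $o(\gamma)$. In particular $\tilde Z_{k+1}\ge c_0Z_k$ for a constant $c_0>0$. We first show that
$$Z_{k+1}(A)=(1-o(\gamma))\,\tilde Z_{k+1}(A).\tag{15}$$

For $\lambda$ with $k$ boxes, write $\operatorname{tr}(Q^{\otimes k}\Pi_\lambda G_k)=f_\lambda z_\lambda$. Suppose $\lambda$ fits, and let $\Pi=\Pi_{\lambda+\square}(\Pi_\lambda\otimes I)$. By Lemma 3.3 and (7),
$$f_\lambda z_{\lambda+\square}=\big\|L_{k+1}(Q^{1/2})^{\otimes(k+1)}\Pi\big\|_2^2\le\frac Cm\big\|(L_k(Q^{1/2})^{\otimes k}\otimes I)\Pi\big\|_2^2=\frac Cm\,\frac{d_{\lambda+\square}}{d_\lambda}\,f_\lambda z_\lambda .\tag{16}$$

The difference $\tilde Z_{k+1}-Z_{k+1}$ is at most $\sum f_\lambda z_\lambda$, summed over non-fitting diagrams obtained by adding one box to a fitting diagram. Such a $\lambda$ has first row or first column of length $j=M+1$. Delete that row or column to obtain a fitting diagram $\lambda^-$. Each $\lambda^-$ arises at most twice. Pieri's rule [11] gives
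$$f_\lambda\le\binom njf_{\lambda^-},\qquad d_\lambda\le\binom{m+j-1}jd_{\lambda^-}.$$
Iterate (16) along a chain from $\lambda^-$ to $\lambda$ in which only the last diagram fails to fit. This gives $f_\lambda z_\lambda\le(Cn/M^2)^{M+1}f_{\lambda^-}z_{\lambda^-}$. Therefore
$$0\le\tilde Z_{k+1}-Z_{k+1}\le2(Cn/M^2)^{M+1}Z_{k-M},$$
and the difference is zero for $k<M$.

Suppose inductively that $Z_{i+1}\ge c_0Z_i/2$ for all $i<k$. Then the difference is at most $(C_2\gamma^{1/4})^{M+1}Z_k=o(\gamma)Z_k$. This closes the induction and proves (15).

Now put $B=b(A,Q)/\bar c$ and $A^{(k)}=e^{(n-k)B/2}A=A+O(\gamma)$. Let $\bar c_k=\operatorname{tr}(A^{(k)*}A^{(k)}Q)$. For the matrix $A^{(k+1)}$, the partial trace in Lemma 3.3 equals $\bar c_{k+1}(e^B)^{\otimes k}+o(\gamma)$. With (15), this gives
$$Z_{k+1}(A^{(k+1)})=\bar c_{k+1}\,e^{o(\gamma)}Z_k(A^{(k)}).$$
By (9), $\operatorname{tr}(A^*b(A,Q)AQ)=\beta$. Hence
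$$\log\bar c_k=\log\bar c+(n-k)\beta/\bar c^{\,2}+O(\gamma^2).$$
Summing over $k$, with $Z_0=1$ and $A^{(n)}=A$, proves the lemma. □

*Proof of Lemma 3.6.* We use the following concentration inequality [15, Corollary 17]. An $L$-Lipschitz real function of $U$, in Frobenius norm, exceeds its mean by $\eta$ with probability at most $\exp(-\eta^2\min_am_a/(12L^2))$.

Consider $m^{-1}$ times the trace of a word of bounded length in $U$, $U^*$ and bounded deterministic matrices. It is bounded and $O(m^{-1/2})$-Lipschitz. So it is within $\eta$ of its mean outside an event of probability $e^{-c(\eta)m^2}$. Both $\bar c$ and $m^2\beta$ are polynomials in such traces, and $\bar c$ is bounded away from zero.

Write $\Delta^U=U\Delta U^*$ and $P=I+Z$, where $Z=\pi^{-1/2}\Delta\pi^{-1/2}$. Both $\Delta$ and $Z$ have zero trace on every block. By Schur–Weyl duality on each block, $\mathsf E\Delta^U=0$ and
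$$\mathsf E[\Delta^U\otimes\Delta^U]=\sum_{a\ne b}\frac{x_{ab}}{m\,m_am_b}\,S(E_a\otimes E_b)+\sum_a\frac{x_{aa}}{m(m_a^2-1)}\Big(S-\frac I{m_a}\Big)(E_a\otimes E_a).\tag{17}$$
It follows that
$$\mathsf E\operatorname{tr}(E_aPQ)=p_a,\qquad\mathsf E\operatorname{tr}(PE_aQE_b)=p_a\mathbb I\{a=b\},$$
$$m\,\mathsf E\operatorname{tr}(E_aPQE_bPQ)=m\operatorname{tr}(E_a\pi^2)\,\mathbb I\{a=b\}+2x_{ab}+O(m^{-2}).$$
For the last identity, write $PQ=P\pi+P\Delta^U$. The term with two factors $P\pi$ gives the first summand and one $x_{ab}$. The cross terms have mean zero. In the term with two factors $P\Delta^U$, the part without $Z$ gives the other $x_{ab}$. The parts with one $Z$ have mean zero, and the part with two contributes $O(m^{-2})$ by (17).

Since $h^2=m^{-2}\sum w_{ab}^2E_a\otimes E_b$, these identities show that $\bar c$ concentrates around one, and that $m^2\beta$ concentrates around
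$$2\theta(\ell+2\kappa^2)+2\theta^2\kappa^2+o(1).\tag{18}$$

Next, $\bar c=1+f$ with $f=\operatorname{tr}(Z\Delta^U)$. By (17), $\mathsf Ef=0$ and $m^2\mathsf Ef^2\to\kappa^2$. We compute $\Lambda(u)=\log\mathsf Ee^{uf}$ by the eigenfunction form of Stein's method (cf. [16]).

For each block, let $H$ range over an orthonormal basis of its Hermitian matrices. Let $\partial_H$ be the derivative along $U\mapsto e^{ivH}U$, and put $\mathcal L=\sum_am_a^{-1}\sum_H\partial_H^2$. For every matrix $B$ we have $\sum_HHBH=\operatorname{tr}(E_aB)E_a$. Hence $\mathcal L\Delta^U=-2\Delta^U$ and $\mathcal Lf=-2f$. Integration by parts gives
$$\mathsf E[fe^{uf}]=u\,\mathsf E[\Psi e^{uf}],\qquad\mathsf E\Psi=\mathsf Ef^2,\qquad\Psi=\sum_a\frac{\|E_a[Z,\Delta^U]E_a\|_2^2}{2m_a}.$$

The function $m^2\Psi$ is also a bounded combination of normalized traces. Thus $0\le\Lambda(u)\le Cu^2/m^2$. For $0\le u\le n$, Cauchy–Schwarz now shows that any of the exceptional events above contributes at most $\exp\{O(r)-c(\eta)m^2/2\}$ to $\mathsf Ee^{uf}$. This is negligible, even after multiplication by $e^{O(r)}$, because $r=\gamma^2m^2=o(m^2)$.

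Consequently $\Lambda'(u)=u(\kappa^2+o(1))/m^2$ uniformly on $[0,n]$, and $\Lambda(n)=r(\kappa^2/2+o(1))$. To finish, use $\bar c^{\,n}\le e^{nf}$. Apply (18) off the exceptional event, and the bound $n^2\beta/\bar c^{\,2}=O(r)$ on it. Then let $\eta\downarrow0$. □

## 4. CONCLUSION

For sparse quantum samples and a well-conditioned null, the region of generalized error exponents at distances below $\varepsilon_0(\pi)$ is determined by the convex program (2). For subdivided nulls, including the maximally mixed state, it is determined by (3) at every distance. In both cases a weighted coincidence-based test with discards is optimal among all joint measurements. Two questions are left open:

(i) Above $\varepsilon_0(\pi)$, the alternative constructed from (2) need not be positive. We do not know whether (3) reduces to a program of bounded dimension.

(ii) When $n$ is proportional to $m^2$, the terms involving three or more copies in Lemma 3.3 are no longer negligible. The exponents in that regime require a different calculation.
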